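# Solicit-Then-Suggest When Only the Mean and Covariance Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the solicit-then-suggest model of Cao and Hu (2026), an agent asks a customer $m$ noisy linear questions and then offers $k$ products. Under a Gaussian prior the two instruments are substitutes, and for $k=1$ that prior is the least favorable one with its mean and covariance. We ask what the agent can guarantee for $k\ge2$ when it knows only these two moments. Without questions, an assortment of any size guarantees no more than a single product. Random questions repair this by revealing how widely the products should be spread. For an isotropic covariance and exact answers, the minimax loss is exactly the $k$-point distortion of a Student law with $m+2$ degrees of freedom. The guaranteed value of breadth then increases strictly with $m$ up to $m=d-k+1$, where $d$ is the dimension, so the instruments are complements. For every covariance and noise level, we determine the minimax loss up to universal constants and one question. It is the Gaussian loss with $k$ divided by an explicit logarithmic factor, which equals one unless the answers are very noisy. The constant in our guarantee tends to one as the effective dimension grows, and the extra question cannot be dispensed with.

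## 1. Introduction

A shopping agent that opens a conversation has an estimate of what the customer wants and some idea of how accurate such estimates are. It seldom knows the distribution of its errors. Cao and Hu (2026) summarize this knowledge by a mean and a covariance and complete it with a Gaussian prior. For a single recommendation the completion is safe: their Proposition 8(iii) shows that no prior with the same moments leaves a larger expected loss after a fixed list of questions.

An assortment needs more information than a single product does. The agent must decide how far apart to place the products. A given variance may come from many customers who are slightly unusual or from a few who are very unusual, and these cases call for different spreads. This raises our question: *which prior is least favorable when several products are offered, and what are questions and products worth against it?*

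**Model.** We keep the questions, the noise and the squared-distance loss of Cao and Hu. The prior may be any distribution with the given mean and covariance. The agent may adapt and randomize, and it minimizes its worst-case expected loss.

**Results.** We first show that a fixed questionnaire cannot support an assortment in the directions it leaves unasked. In the worst case, all the variance in those directions is lost, however many products are offered (Proposition 1).

We then solve the problem exactly for an isotropic covariance, exact answers and fewer questions than dimensions. The agent asks random orthogonal questions and spreads its products in proportion to the length of the answer vector. The Gaussian benchmark is replaced by a Student law that gains one degree of freedom per question (Proposition 2). Consequently, over a range in which the Gaussian value of breadth is constant, the guaranteed value rises with every question (Proposition 3).

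Our main result covers every covariance and noise level (Proposition 4). Let $R$ be the minimax loss and $G$ the optimal Gaussian loss. Then

$$
c\,G\big(m,\lceil k/J\rceil\big)\le R(m,k)\le\Big(1+C\,\frac{\log(2+N)}{N}\Big)\,G\big(m-1,\lceil k/J\rceil\big),
\qquad J=\max\Big\{1,\log\frac{\sigma^2}{m\lambda_1}\Big\}.
$$

Here $c,C>0$ are universal, $\sigma^2$ is the noise variance, $\lambda_1$ is the largest prior variance, and $N\ge1$ is an effective dimension. Thus one additional question restores the Gaussian guarantee for all priors at once, unless the answers are very noisy.

## 2. Literature Review

Our work relates to three lines of research.

**Conversational recommendation.** Besides the single-product comparison above, Cao and Hu (2026) show for general priors that an upper bound on the value of breadth falls with $m$. We show that the value itself can rise. Dong, Jhunjhunwala and Kanoria (2026) jointly optimize message precision and the size of a recommendation set under a specified preference distribution. Ahmadnejadsaein, Bennouna and El Housni (2026) study the minimax value of observed choices for revenue maximization over a finite catalog. Our use of two moments follows the tradition of Scarf (1958).

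**List estimation.** Zlatanov et al. (2026) identify optimal $k$-point estimation with quantization of the posterior. They derive large-$k$ asymptotics for a known prior under a moment condition of order greater than two. The preprint *Lower Bounds for List Estimation* (2026) finds the minimax loss when an unrestricted parameter is observed in full with Gaussian noise. In our problem most directions may go unobserved, and the covariance constraint must stand in for them. The averaging over scales in Proposition 2 is the classical invariance method (Kiefer 1957).

**Robust quantization.** The Gaussian source is the hardest to compress at a given variance when long blocks are coded (Sakrison 1969, Lapidoth 1997) or when mutual information is constrained (Li et al. 2018). With a fixed number of points, Bath and VandeLinde (1982) study minimax scalar quantizers. The standard uniform $k^{-2/d}$ bound requires more than two moments (Pierce 1970, Graf and Luschgy 2000), and the failure of two moments at $m=0$ is presumably folklore.

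Our upper bound uses the gain–shape idea (Sabin and Gray 1984). The closest analysis is that of Harbuzova, Ordentlich and Polyanskiy (2026), who rescale a Gaussian codebook to suit each source vector and bound its success probability by exponential tilting. Their encoder sees the vector and transmits the scale. Our agent must infer the scale from a noisy question, and our bounds are uniform in the dimension, the spectrum and $k$. To our knowledge, neither the Student formula nor the characterization in Proposition 4 has appeared before.

## 3. Model

**Customer and questions.** The customer's ideal point $\theta\in\mathbb R^d$ has a law $P$ in the class $\mathcal P$ of laws with mean zero and covariance $\Sigma_0\succ0$. The eigenvalues of $\Sigma_0$ are $\lambda_1\ge\dots\ge\lambda_d$. In round $j\le m$ the agent chooses a unit vector $y_j$ and observes
$$z_j=y_j^\top\theta+\epsilon_j,$$
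where the $\epsilon_j\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\theta$. It then offers a set $\mathcal S$ of at most $k$ products and loses $\operatorname{dist}(\theta,\mathcal S)^2$. We omit Cao and Hu's factor $1/2$.

**Agent's problem.** A policy $\pi$ may use past answers and private randomness independent of $\theta$. Let $\mathcal L(\pi,P)$ be its expected loss, and define
$$
R(m,k)=\inf_\pi\sup_{P\in\mathcal P}\mathcal L(\pi,P),\qquad
\underline R(m,k)=\sup_{P\in\mathcal P}\inf_\pi\mathcal L(\pi,P).
$$
Then $\underline R\le R$. We prove upper bounds for $R$ and lower bounds for $\underline R$, so our lower bounds also apply to an agent who is told the prior. The *guaranteed value of breadth* is
$$A(m,k)=R(m,1)-R(m,k).$$

**Gaussian benchmark.** Let $G(m,k)$ be the optimal loss under $\mathcal N(0,\Sigma_0)$, and let $A^G(m,k)=G(m,1)-G(m,k)$. The *$k$-point distortion* of a random vector $X$ is $\min_{|\mathcal C|\le k}\mathbb E\operatorname{dist}(X,\mathcal C)^2$. We write $D_k(\Gamma)$ for that of $\mathcal N(0,\Gamma)$. It is increasing in $\Gamma$, as one sees by conditioning on an independent Gaussian summand.

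For $\sigma>0$, let $\mathcal G_m$ be the set of matrices
$$\Gamma=(\Sigma_0^{-1}+M)^{-1},\qquad M=\sigma^{-2}\sum_{j\le m}y_jy_j^\top,\qquad \|y_j\|=1.$$
Cao and Hu show that $G(m,k)=\min_{\Gamma\in\mathcal G_m}D_k(\Gamma)$.

For fixed questions, the linear estimate $\hat\theta=\sigma^{-2}\Gamma\sum_jy_jz_j$ has residual
$$
\xi=\theta-\hat\theta=\Gamma\Sigma_0^{-1}\theta-\sigma^{-2}\Gamma\sum_jy_j\epsilon_j,\qquad \mathbb E\,\xi\xi^\top=\Gamma\quad\text{for every }P\in\mathcal P. \tag{1}
$$
Hence $G\le\underline R\le R$, with equality throughout when $k=1$.

**Notation.** Below, $g$ is a standard Gaussian vector and $\chi_m$ is an independent chi variable with $m$ degrees of freedom. The letters $c,C$ denote positive universal constants that may change between occurrences. All proofs are in the appendices.

## 4. Analysis

Our difficult priors spread their variance evenly over many scales. For $T>0$, let $S_T$ have density $1/(Ts^3)$ on $[a,ae^T]$, where $a^2=(1-e^{-2T})/(2T)\le1$. Then
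$$
\mathbb E[S_T^2f(S_T)]=\frac1T\int_a^{ae^T}f(s)\,\frac{ds}{s}, \tag{2}
$$
and in particular $\mathbb ES_T^2=1$. Multiplying a centered vector by an independent copy of $S_T$ preserves its covariance.

### 4.1 Fixed Questionnaires

**Proposition 1 (Breadth under a Fixed Questionnaire).** *Fix questions $Y=(y_1,\dots,y_m)$, and let $\Sigma_\perp=\Sigma_0-\Sigma_0Y(Y^\top\Sigma_0Y)^+Y^\top\Sigma_0$.*

*(i) **Unasked directions.** For every $k$ and $\varepsilon>0$, there is a prior in $\mathcal P$ under which every assortment rule loses at least $\operatorname{tr}\Sigma_\perp-\varepsilon$. Moreover, $\operatorname{tr}\Sigma_\perp\ge\sum_{i>m}\lambda_i$. In particular, $R(0,k)=\operatorname{tr}\Sigma_0$ for all $k$.*

*(ii) **Answer noise.** If $\sigma>0$, some assortment rule loses at most $\operatorname{tr}\Gamma-[\operatorname{tr}\Omega-D_k(\Omega)]$ under every prior in $\mathcal P$, where $\Omega=\Gamma M\Gamma$. Consequently,*
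$$A(0,k)=0<A(m,k)\qquad\text{for all }m\ge1,\ k\ge2.$$

The reason for part (i) is that each product is useful only to customers whose distance from the mean is comparable to its own. When the variance is spread over many more scales than there are products, almost all of it goes unserved. This applies to Cao and Hu's water-filling questionnaire whenever $m<d$. Its worst-case loss stays bounded away from zero as $k\to\infty$, although its Gaussian loss vanishes.

### 4.2 Optimal Robust Policy

A random question leaves no direction in which a large deviation can reliably hide. For $m,n\ge1$, let $\Psi(m,n,k)$ be the $k$-point distortion of
$$\sqrt m\,g/\chi_{m+2}\in\mathbb R^n.$$
This is the Student law with $m+2$ degrees of freedom, normalized to have identity covariance.

**Proposition 2 (The Student Benchmark).** *Let $\Sigma_0=\lambda I$ and $1\le m<d$, and write $\Psi=\Psi(m,d-m,k)$.*

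*(i) **Minimax value.** If $\sigma=0$, then $R(m,k)=\underline R(m,k)=\lambda\Psi$. For every $\sigma\ge0$,*
$$\lambda\Psi\le\underline R(m,k)\le R(m,k)\le\big(\sqrt{\lambda\Psi}+K\sigma\big)^2,$$
*where $K$ depends only on $m,d,k$.*

*(ii) **Optimal policy.** Let $\sigma=0$. Draw a uniformly random orthonormal basis and ask its first $m$ vectors, obtaining $z\in\mathbb R^m$. In this basis, offer the points $(z,\|z\|x/\sqrt m)$, where $x$ ranges over an optimal quantizer of the Student law. This policy loses exactly $\lambda\Psi$ under every prior in $\mathcal P$.*

*(iii) **Least favorable priors.** Under the prior $\sqrt\lambda\,S_Tg$, every policy loses at least $\lambda\Psi-o(1)$ as $T\to\infty$, uniformly in $\sigma$.*

The answers are used twice. They locate the customer in $m$ directions, and their length estimates how unusual she is in the other $d-m$. The Student law accounts for the error in this second estimate. Setting $m=0$ formally gives two degrees of freedom and infinite variance, which matches the failure of breadth in Proposition 1.

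### 4.3 Solicitation and Assortment as Complements

Let $c_m=(\mathbb E\chi_m)^2/m$. Thus $c_1=2/\pi$, $c_2=\pi/4$, and $c_m\to1$.

**Proposition 3 (Complementarity).** *Let $\Sigma_0=\lambda I$, $2\le k\le d$ and $0\le m\le d-k+1$.*

*(i) **Monotonicity.** If $\sigma=0$, then $A^G(m,k)$ is constant in $m$, whereas $A(m,k)$ is strictly increasing in $m$.*

*(ii) **Size of the gain.** If $\sigma=0$ and $m\ge1$, then*
$$c_mA^G(m,k)\le A(m,k)\le A^G(m,k).$$
*The first inequality is an equality for $k=2$.*

*(iii) **Noise and known priors.** Strict monotonicity of $A$ persists for all sufficiently small $\sigma>0$. If also $T$ is large enough, it holds for the Bayesian value of breadth under the single known prior $\sqrt\lambda\,S_Tg$.*

**Example 1 (The Second Product).** Take $\lambda=1$ and $\sigma=0$, with $m<d$. The value of a second product is as follows.

| Questions $m$ | $0$ | $1$ | $2$ | $3$ |
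|---|---|---|---|---|
| Gaussian value | $2/\pi$ | $2/\pi$ | $2/\pi$ | $2/\pi$ |
| Guaranteed value | $0$ | $4/\pi^2$ | $1/2$ | $16/(3\pi^2)$ |

The first question recovers about 64% of the Gaussian value, and three questions recover about 85%. ∎

Part (iii) shows that the effect is also present in Cao and Hu's Bayesian model with a general prior. It cannot continue indefinitely, since a long enough conversation leaves almost nothing to hedge.

## 5. Beyond Isotropic Covariances and Exact Answers

We now allow any $\Sigma_0\succ0$ and any $\sigma>0$. Let $\Gamma\succ0$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_d$, and let $\kappa\ge1$ be real. Define $\tau\in(0,\gamma_1]$, $\Phi$ and $N$ by
$$
\sum_i\log_+\frac{\gamma_i}{\tau}=2\log\kappa,\qquad
\Phi=\Phi(\Gamma,\kappa)=\sum_i\min(\gamma_i,\tau),\qquad N=\frac{\Phi}{\tau}.
$$
This is reverse water-filling, and Shannon's bound gives $\Phi(\Gamma,k)\le D_k(\Gamma)$ (Cover and Thomas 2006, Section 10.3). The *effective dimension* $N$ lies in $[1,d]$ and equals $d$ when $\Gamma$ is isotropic.

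**Proposition 4 (The Minimax Loss for General Covariances).** *Let $m,k\ge1$, and set*
$$J=\max\{1,\log(\sigma^2/(m\lambda_1))\},\qquad\kappa=\lceil k/J\rceil.$$

*(i) **Guarantee.** For every $\Gamma\in\mathcal G_{m-1}$, with $N$ evaluated at $(\Gamma,\kappa)$,*
$$R(m,k)\le\Big(1+C\,\frac{\log(2+N)}N\Big)\Phi(\Gamma,\kappa).$$
*Choosing a Gaussian-optimal $\Gamma$ gives the same bound with $G(m-1,\kappa)$ in place of $\Phi(\Gamma,\kappa)$.*

*(ii) **Converse.** $\underline R(m,k)\ge c\,G(m,\kappa)$.*

*In particular, if $m\lambda_1\ge\sigma^2$, then $G(m,k)\le R(m,k)\le C\,G(m-1,k)$.*

### 5.1 The Calibrating Question

The policy starts from any Gaussian questionnaire and adds one random question, drawn from the directions that the assortment will hedge. When a single answer is too noisy, it repeats this question in place of some of the others. It then offers products at several spreads around the linear estimate, and the calibrating answer tells it which spreads to include.

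For example, let $\Sigma_0=\lambda I$ with $\lambda\ge\sigma^2$. Then
$$R(0,k)=d\lambda,\qquad R(1,k)\le\Big(1+C\,\frac{\log(2+d)}{d}\Big)\,d\lambda\,k^{-2/d}.$$
One question takes the agent from no benefit of breadth to the Gaussian rate, with no assumption beyond two moments.

The factor $J$ counts the scales that lie above the prior standard deviation but below what the conversation can detect. The agent must divide its products among them. For $d=m=1$ and $\sigma^2\ge e\lambda$, the minimax loss is therefore of order
$$\lambda\min\{1,\ k^{-2}\log^2(\sigma^2/\lambda)\}.$$

### 5.2 The Extra Question Is Necessary

**Proposition 5 (No Guarantee at an Equal Budget).** *Let $d=2$, $\sigma=1$ and $\Sigma_0=\operatorname{diag}(\lambda,1)$ with $\lambda\ge1$, so that $J=1$. For every $k$,*
$$G(1,k)\le C/k,\qquad \liminf_{\lambda\to\infty}\underline R(1,k)\ge1.$$

Thus $m-1$ cannot be replaced by $m$ in Proposition 4, whatever the constant. Here the only question is needed for the first attribute, and its answer says almost nothing about the scale of the second.

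## 6. Conclusion

When only two moments are known, questions reduce variance and also tell the agent how to spread its products. The second role is absent under a Gaussian prior. It makes early questions complements to breadth, and one calibrating question usually suffices to recover the Gaussian guarantee.

Two matters remain open. Our exact formula requires an isotropic covariance and exact answers, and elsewhere we have bounds with unoptimized constants. We also do not know at what conversation length the guaranteed value of breadth peaks when answers are noisy.

## Appendix A. Proofs for Section 4

We use the standard facts that an optimal quantizer exists under a finite second moment and that its points are the centroids of their cells (Graf and Luschgy 2000, Section 4).

### Proof of Proposition 1

(i) For a fixed set $\mathcal S$ and any $v$,
$$\|v\|^2-\operatorname{dist}(v,\mathcal S)^2\le\sum_{x\in\mathcal S}\big(2\|v\|\|x\|-\|x\|^2\big)_+ .$$
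Direct integration gives $\int_0^\infty(2sbr-r^2)_+s^{-3}\,ds\le2b^2$ for $b,r\ge0$. Hence, for any $X$ independent of $S_T$,
$$
\mathbb E\operatorname{dist}(S_TX,\mathcal S)^2\ge(1-2k/T)\,\mathbb E\|X\|^2. \tag{3}
$$
Take $\theta=X_1+S_TX_2$, where $X_1\sim\mathcal N(0,\Sigma_0-\Sigma_\perp)$, $X_2\sim\mathcal N(0,\Sigma_\perp)$ and $S_T$ are independent. This prior belongs to $\mathcal P$. Since $\Sigma_\perp Y=0$, the answers are independent of $S_TX_2$. Condition on $X_1$, the noise and the agent's randomness, apply (3), and take $T$ large.

The eigenvalue bound follows from Weyl's inequality, since $\Sigma_0-\Sigma_\perp$ has rank at most $m$.

(ii) By (1), $\xi=b+\zeta$, where $b$ is centered and $\zeta\sim\mathcal N(0,\Omega)$ is independent of $b$. Offer $\hat\theta+\mathcal C$, where $\mathcal C$ is an optimal quantizer of $\zeta$ with nearest-point map $q$. The loss is at most
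$$\mathbb E\|b+\zeta-q(\zeta)\|^2=\operatorname{tr}\Gamma-\operatorname{tr}\Omega+D_k(\Omega).$$
If $m\ge1$ and $k\ge2$, then $\Omega\ne0$ and $D_k(\Omega)<\operatorname{tr}\Omega$. Choosing $\Gamma$ of minimal trace gives $A(m,k)>0$. ∎

### Proof of Proposition 2

Rescale so that $\lambda=1$, and put $n=d-m$. The chi densities satisfy $u^2f_m(u)=mf_{m+2}(u)$. Therefore, with $g\in\mathbb R^n$,
$$
\Psi=\min_{|\mathcal C|\le k}\mathbb E\operatorname{dist}(g,\chi_m\mathcal C)^2, \tag{4}
$$
and a minimizer $\mathcal C$ is an optimal Student quantizer divided by $\sqrt m$.

*Upper bound.* Fix $\theta$. Its coordinates in the random basis have the law of $\|\theta\|\tilde g/\|\tilde g\|$, where $\tilde g=(g',g)\in\mathbb R^m\times\mathbb R^n$ is standard Gaussian. With exact answers, the expected loss is
$$\|\theta\|^2\,\mathbb E\big[\operatorname{dist}(g,\|g'\|\mathcal C)^2/\|\tilde g\|^2\big]=\|\theta\|^2\,\Psi/d.$$
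The equality holds because the numerator is homogeneous of degree two and the length of $\tilde g$ is independent of its direction. Averaging over $\theta$ gives the loss stated in (ii).

Noise moves each product by at most $\|\epsilon\|(1+\max_{x\in\mathcal C}\|x\|^2)^{1/2}$. Minkowski's inequality then gives the upper bound in (i).

*Lower bound.* Let $\theta=S_T\tilde g$. Reveal the noise to the agent, and condition on it and on the agent's randomness. The answers are now exact. By Gram–Schmidt we may take the questions to be orthonormal, replacing any redundant question by a new one. Complete them to a basis depending on the transcript.

Given $S_T=s$, the coordinates of $\theta$ in this basis are independent $\mathcal N(0,s^2)$ variables, by induction on the rounds. The agent thus sees $S_Tg'$ and loses at least its error in approximating $S_Tg$. Condition also on $g'/\|g'\|$, which is independent of $(S_T,\|g'\|,g)$. The projected assortment is then a function $\mathcal S(r)$ of $r=S_T\chi_m$.

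By (2) and the substitution $r=su$, the loss is at least
$$
\frac1T\int_0^\infty\frac{dr}{r}\int_{r/(ae^T)}^{r/a}f_m(u)\,\mathbb E\operatorname{dist}\big(g,\,u\,\mathcal S(r)/r\big)^2\,du .
$$
For $H>1$, let $\Psi_H$ be the infimum in (4) with the expectation restricted to the event $1/H\le\chi_m\le H$. When $aH\le r\le ae^T/H$, the inner integral is at least $\Psi_H$. The loss is therefore at least $(1-2T^{-1}\log H)\Psi_H$.

It remains to show that $\liminf_{H\to\infty}\Psi_H\ge\Psi$. Take near-minimizers along a sequence attaining this limit inferior. Pass to a subsequence on which each point converges or escapes to infinity. Fatou's lemma bounds the limit below by the objective in (4) at the set of finite limit points, which is at least $\Psi$. Here the distance to the empty set is infinite. This proves (iii), and with it the lower bound in (i). ∎

### Proof of Proposition 3

Take $\lambda=1$ and first $\sigma=0$. With $n=d-m\ge k-1$, we have $A^G=n-D_k(I_n)$ and, for $m\ge1$, $A=n-\Psi(m,n,k)$.

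For a centered vector $X$, the centroid condition shows that the points of an optimal quantizer span at most $k-1$ dimensions. The gain $\mathbb E\max_{x\in\mathcal C}(2x^\top X-\|x\|^2)$ depends only on the projection of $X$ onto this span. Projections of our Gaussian and Student laws are laws of the same kind. Both gains are therefore independent of $n\ge k-1$, and we may fix $n=k-1$. In particular, $A^G$ is constant in $m$.

*Bounds.* Conditioning on $\chi_m$ in (4) gives $\Psi\ge D_k(I_n)$, so $A\le A^G$. Let $q$ be the nearest-point map of an optimal Gaussian quantizer. The centroid condition gives $\mathbb E\,g^\top q(g)=\mathbb E\|q(g)\|^2=A^G$. For $\alpha=\mathbb E\chi_m/m$,
$$\Psi\le\mathbb E\|g-\alpha\chi_mq(g)\|^2=n-c_mA^G .$$

*Monotonicity.* The last bound gives $A(1,k)>0=A(0,k)$. For $m\ge1$, write $\chi_m=\beta\chi_{m+1}$, where $\beta$ is independent of $\chi_{m+1}$ and has support $[0,1]$. Let $\mathcal C$ attain (4). For each value of $\beta$,
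$$\mathbb E\big[\operatorname{dist}(g,\chi_{m+1}\beta\mathcal C)^2\mid\beta\big]\ge\Psi(m+1,n,k).$$
As $\beta\to0$, the left side tends to $n$, which is strictly larger than the right side. Hence $\Psi(m,n,k)>\Psi(m+1,n,k)$.

*Two products.* Write the scalar Student variable as $X=\sqrt m\tan\varphi$. The angle has density proportional to $\cos^p\varphi$, where $p=m+1$. Put
$$Z=\int_0^{\pi/2}\cos^p,\qquad u(\varphi)=Z^{-1}\int_0^\varphi\cos^p.$$
Splitting at the angle $\varphi\in[0,\pi/2)$ and using the two centroids gains
$$(\mathbb E|X|)^2\,\frac{\cos^{2p}\varphi}{1-u(\varphi)^2}.$$
The function $u^2+\cos^{2p}$ equals one at $0$ and at $\pi/2$. Its derivative is $2h\cos^p$, where $h=u/Z-p\cos^{p-1}\sin$ satisfies
$$h(0)=0,\qquad h'=\cos^p\cdot\big[Z^{-2}-p+p(p-1)\tan^2\big].$$
The bracket is increasing, so $h$ changes sign at most once, from negative to positive. Thus $u^2+\cos^{2p}\le1$, and the split at zero is optimal. Its gain is $(\mathbb E|X|)^2=(2/\pi)c_m$, because $\mathbb E\chi_{m+2}^{-1}=\mathbb E\chi_m/m$.

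*Part (iii).* By Proposition 2 and (3), both the minimax losses and the Bayesian losses under $S_Tg$ converge to the noiseless minimax losses as $\sigma\to0$ and $T\to\infty$. This holds for one product and for $k$ products. Finitely many strict inequalities survive the perturbation. ∎

## Appendix B. Proofs for Section 5

We use three facts about log-concave functions.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- A density on the line of the form $e^{-r^2/(2t)}$ times a log-concave function has variance at most $t$ (Brascamp and Lieb 1976).
- A log-concave density on the line with standard deviation $s$ is at least $1/(8s)$ at its mean (Lovász and Vempala 2007, Lemma 5.5).

For given $(\Gamma,\kappa)$, let $W=(I-\tau\Gamma^{-1})_+$, with eigenvalues $w_i=(1-\tau/\gamma_i)_+$, and let $\omega=\operatorname{tr}W\le N$. Then
$$
\det(I-W)^{-1/2}=\kappa,\qquad \operatorname{tr}((I-W)\Gamma)=\Phi,\qquad W(I-W)\Gamma=\tau W .
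$$
If $1\le\kappa'\le\kappa$ and $\log(\kappa/\kappa')\le u$, the quantities at $\kappa'$ satisfy $W'\preceq W$ and
$$
\tau'\le e^{2u}\tau,\qquad \Phi'-\Phi\le\min\{2u\tau',\,e^{2u}\tau\},\qquad \tau'\le e\tau\ \text{ if }2u\le\omega. \tag{5}
$$
The first two bounds hold because $2\log\kappa$ has slope at most $-1$ in $\log\tau$, and $d\Phi/d\log\kappa=-2\tau$. For the third, multiplying $\tau$ by $e$ lowers $\sum_i\log_+(\gamma_i/\tau)$ by $\sum_i\min\{1,\log_+(\gamma_i/\tau)\}\ge\omega$.

### B.1 Two Covering Lemmas

**Lemma 1 (One Random Product).** *Let $0\preceq V\prec I$, $\nu=\operatorname{tr}V$, $t>0$ and $X\sim\mathcal N(0,tV(I-V)^{-1})$. If $x^\top V(I-V)x\le t(\nu+4)$, then*
$$
\mathbb P\big(\|X-x\|^2\le\|(I-V)x\|^2+t(\nu+2)\big)\ge\frac{c\,\det(I-V)^{1/2}}{\sqrt{\nu+2}}.
$$

*Proof.* A Gaussian integral gives
$$Z:=\mathbb E e^{-\|X-x\|^2/(2t)}=\det(I-V)^{1/2}e^{-x^\top(I-V)x/(2t)}.$$
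Tilting the law of $X$ by this integrand gives $\tilde X\sim\mathcal N(Vx,tV)$. Let $E$ be an independent standard exponential variable, and put $\rho=(\|\tilde X-x\|^2+2tE)^{1/2}$. The density of $\rho$ is
$$f(r)=\frac{r}{tZ}\,e^{-r^2/(2t)}F(r),\qquad F(r)=\mathbb P(\|X-x\|\le r).$$
By Prékopa's theorem $F$ is log-concave, so $f$ is log-concave and $\operatorname{Var}\rho\le t$. Moreover,
$$b^2:=\mathbb E\rho^2=\|(I-V)x\|^2+t(\nu+2),$$
$$\operatorname{Var}(\rho^2)=2t^2\operatorname{tr}V^2+4t\,x^\top V(I-V)^2x+4t^2\le10t^2(\nu+2).$$
Since $|\rho-b|\le|\rho^2-b^2|/b$, we also have $\operatorname{Var}\rho\le10t^2(\nu+2)/b^2$.

The mean $r_0=\mathbb E\rho$ satisfies $b^2-t\le r_0^2\le b^2$. The lower bound on a log-concave density at its mean yields
$$
F(b)\ge F(r_0)=\frac{tZ}{r_0}\,e^{r_0^2/(2t)}f(r_0)\ge\frac{Z\,e^{(b^2-t)/(2t)}}{8\sqrt{10(\nu+2)}} .
$$
Finally, $b^2-t-x^\top(I-V)x=t(\nu+1)-x^\top V(I-V)x\ge-3t$. ∎

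**Lemma 2 (One Layer of Products).** *Fix $(\Gamma,\kappa)$, $B>0$, $L\ge1$ and $0<\delta\le1/2$. Put*
$$t(x)=\frac{x^\top W(I-W)x}{\omega+2},\qquad \underline t=e^{-L}B^2\,\frac{\tau}{\gamma_1}.$$
*There is a random set $\mathcal C$ of at most $C\kappa(\omega+2)^{3/2}L\log(1/\delta)$ points with the following property. For each $x$ with $x^\top Wx\le B^2$, with probability at least $1-\delta$,*
$$
\operatorname{dist}(x,\mathcal C)^2\le x^\top(I-W)x+6t(x)+(\omega+5)\underline t . \tag{6}
$$

*Proof.* Work in the eigenbasis of $\Gamma$. Consider the grid of values
$$t=\underline t\Big(1+\frac1{\omega+2}\Big)^j\le\tfrac34B^2,\qquad j=0,1,\dots.$$
For each such $t$, obtain $W_t$ from $W$ by replacing $w_1$ with $\min\{w_1,1-t/B^2\}$. Since $1-w_1=\tau/\gamma_1$,
$$1\le\kappa_t:=\det(I-W_t)^{-1/2}=\kappa\min\big\{1,(e^L\underline t/t)^{1/2}\big\}.$$
Summing over the grid gives $\sum_t\kappa_t\le C\kappa(\omega+2)L$. For each $t$, include $\lceil C\kappa_t\sqrt{\omega+2}\,\log(1/\delta)\rceil$ independent draws from $\mathcal N(0,tW_t(I-W_t)^{-1})$. The total number of points is as claimed.

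Fix $x$ with $x^\top Wx\le B^2$. Then $t(x)\le B^2/2$, so there is a grid value with
$$t(x)\le t\le\underline t+\Big(1+\frac1{\omega+2}\Big)t(x).$$
If $w_1$ was changed at this $t$, then $w_1>1-t/B^2\ge1/4$ and $w_1x_1^2\le B^2$. In that case the first coordinate contributes at most $t$ to $x^\top W_t(I-W_t)x$ and at most $3t$ to $\|(I-W_t)x\|^2$. In either case,
$$x^\top W_t(I-W_t)x\le t(\omega+3)\le t(\operatorname{tr}W_t+4).$$
By Lemma 1, with probability at least $1-\delta$ some draw is within squared distance $\|(I-W)x\|^2+t(\omega+5)$ of $x$. Now (6) follows from
$$\|(I-W)x\|^2+(\omega+2)t(x)=x^\top(I-W)x$$
and $(\omega+5)(\omega+3)/(\omega+2)\le(\omega+2)+6$. ∎

### B.2 Proof of Proposition 4(i)

Fix a real $\kappa_0>1$. For $\ell\ge0$, put $\kappa_\ell=\max\{1,2^{-\ell}\kappa_0\}$, and let the subscript $\ell$ mark quantities evaluated at $(\Gamma,\kappa_\ell)$. Steps 1–4 construct a policy with
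$$
\text{at most }C_1\kappa_0(\omega_0+2)^2J\text{ products and worst-case loss at most }\Phi_0+31\tau_0, \tag{7}
$$
where $C_1\ge1$ is universal. Step 5 chooses $\kappa_0$.

*Step 1: the questionnaire.* Take $m-1$ questions that give $\Gamma$, and omit
$$h=\min\{m-1,\lfloor\sigma^2/(2\gamma_1)\rfloor\}$$
of them. Let $\hat\theta$ be the linear estimate from the rest, let $\xi=\theta-\hat\theta$, and let $\Gamma'=\mathbb E\xi\xi^\top$ as in (1).

Put $\Delta=\sigma^{-2}\sum_{\text{omitted}}\Gamma^{1/2}y_jy_j^\top\Gamma^{1/2}$. Then $\operatorname{tr}\Delta\le1/2$, so
$$\Gamma'=\Gamma^{1/2}(I-\Delta)^{-1}\Gamma^{1/2}\preceq\Gamma+2\Gamma^{1/2}\Delta\Gamma^{1/2}\preceq2\Gamma .$$
Since $\Gamma^{1/2}(I-W_0)\Gamma^{1/2}\preceq\tau_0I$, it follows that
$$
\mathbb E\,\xi^\top(I-W_0)\xi\le\Phi_0+\tau_0. \tag{8}
$$

*Step 2: calibration.* Draw $g$ and ask the question $y=W_0^{1/2}g/\|W_0^{1/2}g\|$ in the remaining $h+1$ rounds. Average the answers, subtract $y^\top\hat\theta$, and multiply by $\|W_0^{1/2}g\|$. The result is
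$$\zeta=g^\top W_0^{1/2}\xi+\|W_0^{1/2}g\|\,\bar\epsilon,\qquad\bar\epsilon\sim\mathcal N(0,v),\quad v=\frac{\sigma^2}{h+1},$$
where $g,\xi,\bar\epsilon$ are independent.

The choice of $h$ gives $v/\gamma_1\le\max\{2,\sigma^2/(m\gamma_1)\}$. Also $1/\gamma_1\le1/\lambda_1+m/\sigma^2$. Hence $v/\gamma_1\le1+e^J$, and
$$
\mathbb E\zeta^2\le\omega_0\gamma_1(3+e^J). \tag{9}
$$
Next, condition on $\xi$ and put $b=\|W_0^{1/2}\xi\|$. For $0<\eta<1$,
$$
\mathbb P(|\zeta|<\eta b\mid\xi)\le2\sqrt\eta . \tag{10}
$$
This is trivial if $b=0$. Otherwise $U=g^\top W_0^{1/2}\xi\sim\mathcal N(0,b^2)$ satisfies $|U|\le\sqrt\eta\,b$ with probability at most $\sqrt\eta$. Given $g$ with $|U|>\sqrt\eta\,b$, symmetry and unimodality of the noise bound the probability of $|\zeta|<\eta b$ by $\eta b/|U|\le\sqrt\eta$.

*Step 3: the assortment.* Let $\bar\ell$ be the first index with $\kappa_{\bar\ell}=1$, and put $\mathcal C_{\bar\ell}=\{0\}$. For $\ell<\bar\ell$, draw $\mathcal C_\ell$ from Lemma 2 at $(\Gamma,\kappa_\ell)$ with
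$$
\delta_\ell=\tfrac12\,8^{-\ell-1},\qquad \eta_\ell=\frac{\delta_\ell^2}{4},\qquad B_\ell=\frac{|\zeta|}{\eta_\ell},\qquad
L_\ell=\log\frac{(\omega_0+5)^2(3+e^J)\,8^\ell}{\eta_\ell^2}.
$$
Offer $\hat\theta+\bigcup_\ell\mathcal C_\ell$. Since $L_\ell\le C(J+\ell+\log(\omega_0+2))$, the number of products is at most
$$1+C\kappa_0(\omega_0+2)^{3/2}\sum_{\ell\ge0}2^{-\ell}(\ell+1)L_\ell\le C_1\kappa_0(\omega_0+2)^2J .$$

*Step 4: the loss.* Say that layer $\ell$ *works* if (6) holds for it at $x=\xi$. The last layer always works, with $\underline t_{\bar\ell}=0$, because $W_{\bar\ell}=0$.

For $\ell<\bar\ell$ we have $\xi^\top W_\ell\xi\le b^2$. By (10) and Lemma 2, layer $\ell$ fails with probability at most $2\delta_\ell=8^{-\ell-1}$, conditionally on $\xi$. Hence, given $\xi$, layer $\ell$ is the first to work with probability at most $8^{-\ell}$. Since $W_\ell\preceq W_0$, the expected loss is at most
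$$
\mathbb E\,\xi^\top(I-W_0)\xi+\sum_\ell8^{-\ell}\,\mathbb E\big[\xi^\top(W_0-W_\ell)\xi+6t_\ell(\xi)\big]+\sum_\ell(\omega_\ell+5)\,\mathbb E\,\underline t_\ell .
$$
From $\Gamma'\preceq2\Gamma$, (5) and (9), we obtain
$$
\begin{aligned}
\mathbb E\,\xi^\top(W_0-W_\ell)\xi&\le2(\Phi_\ell-\Phi_0)\le2\cdot4^\ell\tau_0,\\
\mathbb E\,t_\ell(\xi)&\le2\tau_\ell\le2\cdot4^\ell\tau_0,\\
(\omega_\ell+5)\,\mathbb E\,\underline t_\ell&\le8^{-\ell}\tau_\ell\le2^{-\ell}\tau_0 .
\end{aligned}
$$
Together with (8), these give a loss of at most $\Phi_0+(1+28+2)\tau_0$. This proves (7).

*Step 5: the budget.* Let $\tau,\Phi,\omega$ be evaluated at $\kappa=\lceil k/J\rceil$. Put
$$e^u=2C_1(\omega+2)^2,\qquad\kappa_0=\max\{1,\kappa e^{-u}\}.$$
If $\kappa_0>1$, then $\kappa\le2k/J$ and $\omega_0\le\omega$, so the policy in (7) uses at most $k$ products. If $\kappa_0=1$, the single product from the original questionnaire loses $\operatorname{tr}\Gamma=\Phi_0$.

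In both cases $\tau_0\le C\tau$ by (5). Indeed, either $2u\le\omega$, or else $\omega<2u$, which bounds $u$ by a universal constant. Therefore
$$R(m,k)\le\Phi+(2u+31)\tau_0\le\Phi+C\tau\log(2+\omega).$$
The claim follows from $\tau=\Phi/N$ and $\omega\le N$. ∎

### B.3 Proof of Proposition 4(ii)

If $J=1$, then $\kappa=k$ and the Gaussian prior proves the claim. Assume $J>1$.

*Two preliminary bounds.* First, for every $\Sigma\succ0$ and every integer $k\ge1$,
$$
D_k(\Sigma)\le C\,\Phi(\Sigma,k). \tag{11}
$$
To see this, apply part (i) with prior covariance $\Sigma$, $m=1$ and $\sigma^2=\|\Sigma\|_{\mathrm{op}}$. In that problem $J=1$, and every matrix in $\mathcal G_1$ dominates $\Sigma/2$. So $D_k(\Sigma)/2\le G(1,k)\le R(1,k)\le C\Phi(\Sigma,k)$.

Second, let $X\sim\mathcal N(0,\Sigma_0)$ and $0<\delta\le1/2$. For every $x$ and every $\kappa\ge1$,
$$
\mathbb P\big(\|X-x\|\le\delta\sqrt{\Phi(\Sigma_0,\kappa)}\big)\le2\delta/\kappa . \tag{12}
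$$
Markov's inequality for $e^{-\|X-x\|^2/(2\delta^2\tau)}$ bounds the left side by $e^{N/2}\prod_i(1+\delta^{-2}\lambda_i/\tau)^{-1/2}$. For $r\ge0$,
$$\log(1+\delta^{-2}r)\ge\log_+r+\min(1,r)\log\delta^{-2}.$$
The bound is therefore at most $\kappa^{-1}(e\delta^2)^{N/2}\le2\delta/\kappa$, since $N\ge1$.

*Undetectable scales.* Take $\theta=S_TX$ with $T=J/2$, and fix any policy. Every possible scale $s\le e^T$ satisfies $ms^2\lambda_1\le\sigma^2$.

Given $S_T=s$, compare the true experiment with a null experiment in which every answer is pure noise. In the null experiment, the questions and the assortment are independent of $\theta$, and their law does not depend on $s$. The relative entropy of the null joint law of $\theta$, the agent's randomness and the transcript, with respect to the true joint law, is
$$\frac1{2\sigma^2}\sum_j\mathbb E_{\text{null}}(y_j^\top\theta)^2\le\frac12 .$$
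By Pinsker's inequality, the two laws are within $1/2$ in total variation.

*Counting products.* Put $\delta=1/200$, $b^2=\operatorname{tr}\Sigma_0$ and $r=\delta\sqrt{\Phi(\Sigma_0,\kappa)}\le\delta b$. By (12) with $\kappa=1$ and by Markov's inequality,
$$\mathbb P(\|X\|\le2\delta b)\le4\delta,\qquad\mathbb P(\|X\|>4b)\le1/16.$$
Outside these two events, a product $x$ with $\|X-x/s\|\le r$ must satisfy $\delta b\le\|x\|/s\le5b$. Each product satisfies this condition on a set of scales of $ds/s$-measure at most $\log(5/\delta)$.

Using (12) and $k/(T\kappa)\le2$, we obtain, for every fixed assortment $\mathcal S$,
$$
\frac1T\int_a^{ae^T}\mathbb P\big(\operatorname{dist}(X,\mathcal S/s)\le r\big)\frac{ds}s\le4\delta+\frac1{16}+4\delta\log\frac5\delta<\frac14 .
$$
The same bound holds for the random assortment of the null experiment. In the true experiment the average is therefore at most $3/4$. By (2), the expected loss is at least $r^2/4$. Finally, (11) gives
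$$\underline R(m,k)\ge c\,\Phi(\Sigma_0,\kappa)\ge c\,D_\kappa(\Sigma_0)\ge c\,G(m,\kappa).\qquad∎$$

### B.4 Proof of Proposition 5

Asking about the first attribute gives $G(1,k)\le D_k(I_2)$, which is at most $C/k$ by (11).

For the lower bound, let $\theta_1\sim\mathcal N(0,\lambda)$. Independently, let $\theta_2$ equal $S_T$ times a random sign, so that $|\theta_2|\le e^T$. Condition on the agent's randomness, and write its question as $(\alpha,\beta)$.

Suppose $|\alpha|\le1/(2k)$ and $\lambda\ge2k^2$. Even if $\theta_2$ is revealed, the posterior of $\theta_1$ is Gaussian with variance at least $k^2$. By Shannon's bound, $k$ products lose at least $1$.

Suppose instead that $|\alpha|>1/(2k)$. Given $\theta_2$, the answer has law $\mathcal N(\beta\theta_2,\alpha^2\lambda+1)$. This is within $2ke^T/\sqrt\lambda$ in total variation of a law that does not depend on $\theta_2$. Clipping the products' second coordinates to $[-e^T,e^T]$ cannot increase the loss and bounds the squared error in that coordinate by $4e^{2T}$. By (3), the loss is at least
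$$1-\frac{2k}T-\frac{8ke^{3T}}{\sqrt\lambda}.$$
Let $\lambda\to\infty$ and then $T\to\infty$. ∎
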